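\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ham}{\mathcal H}
\newcommand{\Rem}{\mathcal R}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title[Mild HJB equations with stable noise: a short proof]
{Mild solutions of HJB equations with cylindrical stable L\'evy noise: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hamilton--Jacobi--Bellman equations, cylindrical stable processes,
Ornstein--Uhlenbeck semigroup, Cameron--Martin formula}
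\subjclass[2020]{93E20, 35R15, 60G52}

\begin{document}

\begin{abstract}
Bondi, Gozzi, Priola and Zabczyk proved that the HJB equation of a control problem in a
Hilbert space, driven by cylindrical $\alpha$-stable noise with $1<\alpha<2$, has a unique
mild solution in a weighted $C^1$ class, and that the gradient of this solution is H\"older
continuous. In their setting the linear part is diagonal, the noise satisfies a
nondegeneracy and a summability condition, the controls are bounded, the drift is bounded
and Lipschitz, and the state costs are bounded and continuous. We give a short
self-contained proof of both results under the same assumptions. It rests on one bound for
a first-order Taylor remainder, derived from the Cameron--Martin formula, and it also
reaches the endpoint of their range of H\"older exponents.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The problem behind this note is the control of the equation
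\begin{equation}\label{state}
dX_s=\big(AX_s+F(X_s)+a_s\big)\,ds+dZ_s,\quad s\ge t,\qquad X_t=x,
\end{equation}
in a real separable Hilbert space $H$. The noise $Z$ is cylindrical and $\alpha$-stable,
with $\alpha\in(1,2)$, and $A$ is a negative self-adjoint operator, diagonal in the basis
that defines $Z$. The drift $F$ is bounded and Lipschitz, and the control is predictable
with $|a_s|\le R$. For bounded continuous $g$ and $h$, the cost to be minimized is
\begin{equation}\label{cost}
J(t,x,a)=\E\bigg[\int_t^T\Big(g(X_s)+\frac12|a_s|^2\Big)ds+h(X_T)\bigg].
\end{equation}
Dynamic programming leads to a Hamilton--Jacobi--Bellman (HJB) equation, with mild form
\begin{equation}\label{mild}
u(t,x)=P_th(x)+\int_0^tP_{t-s}\big[\Ham(\cdot,Du(s,\cdot))\big](x)\,ds,
\quad t\in[0,T],\ x\in H.
\end{equation}
Here $\Ham$ is the Hamiltonian \eqref{ham}, and $(P_t)$ is the Ornstein--Uhlenbeck (OU)
semigroup, which corresponds to $F=0$ and $a=0$ in \eqref{state}.

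For Wiener noise, equations of this kind go back to \cite{CDP,Gozzi}; the book \cite{FGS}
gives a full account. The stable case was treated by Bondi, Gozzi, Priola and Zabczyk
\cite{BGPZ} under Hypothesis \ref{hyp} below, in which an exponent
$\gamma\in[1/\alpha,1)$ measures the nondegeneracy of the noise. Their main results,
\cite[Theorems 4.2 and 4.3]{BGPZ}, say that \eqref{mild} has exactly one solution in the
space $C^1_\gamma(H)$ of Section \ref{sec:mild}, and that the H\"older seminorms of its
gradient satisfy
\begin{equation}\label{holder}
[Du(t,\cdot)]_\theta\le\frac{\tilde L}{t^{\gamma+\gamma\theta}},\quad t\in\,]0,T],
\end{equation}
for all $\theta>0$ with $\gamma+\gamma\theta<1$. We prove these results, under the same
hypothesis, as Theorems \ref{thm:wp} and \ref{thm:holder}. The second one also covers the
case $\gamma+\gamma\theta=1$.

The proof has two steps. First we write each stable coordinate as a Gaussian variable with
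random variance. One application of the Cameron--Martin formula then shows that $P_t\phi$
is differentiable for every bounded Borel $\phi$ and $t>0$, with
\begin{equation}\label{key}
\big|P_t\phi(x+k)-P_t\phi(x)-\langle DP_t\phi(x),k\rangle\big|
\le C\min\Big\{\frac{|k|}{t^\gamma},\frac{|k|^2}{t^{2\gamma}}\Big\}\sup_H|\phi| .
\end{equation}
Second, we solve \eqref{mild} for the scalar unknown $f=\Ham(\cdot,Du)$. Every time
convolution in this step is estimated by the same inequality, due to Chebyshev. Four parts
of the existing proof are thereby removed.
\begin{enumerate}[(1)]
\item \emph{The analysis of stable densities.} The paper \cite{BGPZ} starts from the
gradient estimate of \cite[Theorem 4.14]{PZ}. That theorem relies on bounds for the stable
density and its derivative, and on an approximation by cylindrical functions. We obtain the
gradient estimate together with \eqref{key}, using neither.
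\item \emph{The continuity lemma.} In \cite[Lemma 4.1]{BGPZ}, joint continuity of
$P_t\phi(x)$ comes from the stochastic continuity of the OU process and from
\cite[Lemma 2.1]{BRS}. We represent $P_t$ through a process with continuous paths, so
dominated convergence suffices.
\item \emph{Second derivatives and interpolation spaces.} These are the tools used for
\eqref{holder} in \cite{BGPZ}. Interpolation between first and second derivatives is also
the method of \cite[Theorem 3.1]{SXX} and, for optimal stopping, of the recent
\cite[Section 5]{BF}. Here, integrating \eqref{key} in time gives at once the existence of
$Du$ and its H\"older continuity.
\item \emph{The local solution in $C^1_\gamma(H)$ and its continuation.} Our contraction
acts on Borel functions with a weighted supremum norm, on the whole time interval. The
semigroup property of $(P_t)$ is never used.
\end{enumerate}
Besides basic measure theory and probability, we use only the contraction principle and
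the two textbook facts stated in Subsection \ref{sub:stable}.

The ingredients have a history. The setting and the coordinatewise description of the law
of the OU process are from \cite{PZ}. Gaussian mixtures are a classical tool for
differentiating stable measures, see \cite{BogD}. Conditioning on a subordinator was used
for gradient estimates by Zhang \cite{Zhang}, and with one subordinator per coordinate, for
Harnack inequalities in finite dimensions, by Wang and Zhang \cite{WZ}. The closest
precedent for our first step is the work of Bondi \cite{Bondi} on OU processes in Hilbert
spaces with isotropic stable noise. These three papers change time in the driving process,
whereas we only represent its stochastic convolution in law at each fixed time.
Exponentially weighted norms are due to Bielecki \cite{Bie} and are standard for HJB
equations, see \cite[Chapter 4]{FGS}. It is also classical that Taylor remainders control
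H\"older seminorms. The order of regularity $1/\gamma$ reached at the endpoint is the one
in the linear Schauder theory of Lunardi and R\"ockner \cite{LR}; for nonlocal
Hamilton--Jacobi equations in finite dimensions, see \cite{JLR}. What we contribute is the
reduction of the whole argument to \eqref{key}.

\section{Preliminary material}

We write $\|\cdot\|_0$ for the supremum norm over $H$ and
$[v]_\theta=\sup_{x\ne y}|v(x)-v(y)|/|x-y|^\theta$. As usual, $C_b(H)$ consists of the
bounded continuous real functions, and $C^1_b(H)$ of those which also have a bounded
continuous Fr\'echet derivative. The Taylor remainder of a differentiable
$\psi\colon H\to\R$ is denoted by
\[
\Rem_k\psi(x)=\psi(x+k)-\psi(x)-\langle D\psi(x),k\rangle,\quad x,k\in H.
\]

\subsection{Stable noise as a Gaussian mixture}\label{sub:stable}

Fix $\alpha\in(1,2)$, an orthonormal basis $(e_n)$ of $H$ and positive numbers $\beta_n$.
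The noise is the formal sum $Z_t=\sum_n\beta_nZ^n_te_n$, where the $Z^n$ are independent
real L\'evy processes with $\E e^{i\xi Z^n_t}=e^{-t|\xi|^\alpha}$. The following
assumption, which is \cite[Hypothesis 2.1]{BGPZ}, is in force throughout.

\begin{hypothesis}\label{hyp}
$A$ is a self-adjoint operator in $H$, and
\begin{enumerate}[(i)]
\item $e_n\in D(A)$ and $Ae_n=-\gamma_ne_n$ for all $n$, where $0<\gamma_n\to\infty$;
\item $\beta_n\ge\bar C\gamma_n^{1/\alpha-\gamma}$ for all $n$, with constants $\bar C>0$
and $\gamma\in[1/\alpha,1)$;
\item $\sum_n\beta_n^\alpha/\gamma_n<\infty$.
\end{enumerate}
\end{hypothesis}

For bounded Borel $\phi\colon H\to\R$, the OU semigroup is defined by
\[
P_t\phi(x)=\E\,\phi(e^{tA}x+Z_{A,t}),\qquad
Z_{A,t}=\sum_n\Big(\beta_n\int_0^te^{-\gamma_n(t-s)}dZ^n_s\Big)e_n .
\]
The coordinates of $Z_{A,t}$ are independent, and the $n$-th one has characteristic
function
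\[
\exp\Big(-\int_0^t|\xi\beta_ne^{-\gamma_ns}|^\alpha ds\Big)=e^{-|\sigma_n(t)\xi|^\alpha},
\qquad
\sigma_n(t)=\beta_n\Big(\frac{1-e^{-\alpha\gamma_nt}}{\alpha\gamma_n}\Big)^{1/\alpha}.
\]

We shall use two standard facts.
\begin{enumerate}[(a)]
\item There is a positive random variable with Laplace transform
$r\mapsto e^{-(2r)^{\alpha/2}}$; see \cite[Example 24.12]{Sato}.
\item (Cameron--Martin formula; see \cite[Section 2.4]{BogG}.) Let $G=(G_n)$ be a sequence
of independent $N(0,1)$ variables. For $b\in\ell^2$ and bounded Borel
$\Phi\colon\R^{\mathbb N}\to\R$,
\[
\E\,\Phi(G+b)=\E\Big[\Phi(G)\exp\Big(\sum_nb_nG_n-\frac12|b|^2\Big)\Big].
\]
\end{enumerate}
Let $S=(S_n)$ be a sequence of independent copies of the variable in (a), independent of
$G$, and put
\[
Y_t=\sum_n\sigma_n(t)\sqrt{S_n}\,G_n\,e_n,\quad t\ge0 .
\]

\begin{lemma}\label{lem:mehler}
Almost surely this series converges in $H$ uniformly in $t$, so that $t\mapsto Y_t$ is
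continuous. For every bounded Borel $\phi$,
\begin{equation}\label{mehler}
P_t\phi(x)=\E\,\phi(e^{tA}x+Y_t),\quad t\ge0,\ x\in H.
\end{equation}
\end{lemma}

\begin{proof}
Let $q_n=\sup_t\sigma_n(t)=\beta_n(\alpha\gamma_n)^{-1/\alpha}$ and $Q=\sum_nq_n^2S_n$. By
(iii),
\[
\E e^{-rQ}=\exp\Big(-(2r)^{\alpha/2}\sum_nq_n^\alpha\Big)\longrightarrow1
\quad\text{as }r\downarrow0,
\]
so $Q<\infty$ a.s. The series $\sum_nq_n^2S_nG_n^2$ has conditional mean $Q$ given $S$.
Hence it is a.s.\ finite too, which gives the uniform convergence. Finally,
$\E e^{i\xi\sqrt{S_n}G_n}=\E e^{-\xi^2S_n/2}=e^{-|\xi|^\alpha}$, so the coordinate
sequences of $Y_t$ and $Z_{A,t}$ have the same law.
\end{proof}

\subsection{The Taylor remainder of the OU semigroup}

Since $\E S_1^{-1}=\int_0^\infty e^{-(2r)^{\alpha/2}}dr$ is finite, we may set
\[
\kappa=\bar C^{-1}(\E S_1^{-1})^{1/2},\qquad \omega(r)=3\min\{r,r^2\}.
\]

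\begin{lemma}\label{lem:taylor}
For $t>0$ and bounded Borel $\phi$, the function $P_t\phi$ is Fr\'echet differentiable, and
\[
\|DP_t\phi\|_0\le\kappa t^{-\gamma}\|\phi\|_0,\qquad
\|\Rem_kP_t\phi\|_0\le\omega(\kappa t^{-\gamma}|k|)\,\|\phi\|_0,\quad k\in H .
\]
\end{lemma}

\begin{proof}
Adding $e^{tA}k$ to $Y_t$ amounts to replacing $G$ by $G+b$, where
\[
b_n=\frac{\langle k,e_n\rangle}{e^{\gamma_nt}\sigma_n(t)\sqrt{S_n}} .
\]
As $1\le\alpha\gamma<2$, we have $e^y-1\ge\max\{y,y^2\}\ge y^{\alpha\gamma}$ for $y\ge0$.
Hence, by (ii),
\[
e^{\gamma_nt}\sigma_n(t)
=\beta_n\Big(\frac{e^{\alpha\gamma_nt}-1}{\alpha\gamma_n}\Big)^{1/\alpha}
\ge\beta_n(\alpha\gamma_n)^{\gamma-1/\alpha}\,t^\gamma\ge\bar Ct^\gamma .
\]
Thus $\E|b|^2\le(\kappa t^{-\gamma}|k|)^2$, and in particular $b\in\ell^2$ a.s. The series
$W=\sum_nb_nG_n$ has independent centered terms, so it converges a.s.\ and in $L^2$, with
$\E W^2=\E|b|^2$. It is linear in $k$. Therefore, for fixed $x$,
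\[
\Lambda(k)=\E\big[\phi(e^{tA}x+Y_t)\,W\big]
\]
is a linear functional on $H$ of norm at most $\kappa t^{-\gamma}\|\phi\|_0$.

By \eqref{mehler} and the Cameron--Martin formula, applied conditionally on $S$,
\[
P_t\phi(x+k)-P_t\phi(x)-\Lambda(k)=\E\big[\phi(e^{tA}x+Y_t)\,\rho\big],
\qquad \rho=e^{W-|b|^2/2}-1-W .
\]
Given $S$, the variable $W$ has law $N(0,|b|^2)$. It follows that
\begin{align*}
\E\big[\,|\rho|\bigm|S\big]&\le2+|b|\le3|b| &&\text{if }|b|\ge1,\\
\E\big[\rho^2\bigm|S\big]&=e^{|b|^2}-1-|b|^2\le|b|^4 &&\text{if }|b|\le1.
\end{align*}
In both cases $\E[\,|\rho|\mid S]\le\omega(|b|)$, whence
\[
\E|\rho|\le3\min\{\E|b|,\E|b|^2\}\le\omega(\kappa t^{-\gamma}|k|).
\]
This is $O(|k|^2)$, so $\Lambda$ is the Fr\'echet derivative of $P_t\phi$ at $x$, and both
estimates follow.
\end{proof}

\section{The HJB equation of the control problem}

Fix $T,R>0$, functions $g,h\in C_b(H)$ and a bounded Lipschitz map $F\colon H\to H$. The
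Hamiltonian of the problem \eqref{state}--\eqref{cost} is
\begin{equation}\label{ham}
\Ham(x,p)=g(x)+\langle F(x),p\rangle
+\inf_{|\lambda|\le R}\Big[\langle\lambda,p\rangle+\frac12|\lambda|^2\Big],
\quad x,p\in H .
\end{equation}
If $L^{OU}$ denotes the formal generator of $(P_t)$, the HJB equation in reversed time
reads
\[
\partial_tu=L^{OU}u+\Ham(\cdot,Du)\quad\text{on }]0,T]\times H,\qquad u(0,\cdot)=h.
\]
Its \emph{mild solutions} are, by definition, the solutions of \eqref{mild}. The state
equation \eqref{state} plays no further role.

The last term in \eqref{ham} is an infimum of $R$-Lipschitz functions of $p$ and vanishes
at $p=0$. Hence $\Ham$ is continuous and, with $L=\|F\|_0+R$,
\begin{equation}\label{lip}
|\Ham(x,p)-\Ham(x,q)|\le L|p-q|,\qquad|\Ham(x,p)|\le\|g\|_0+L|p| .
\end{equation}

\begin{remark}
No other property of $\Ham$ is used below. In particular, it is enough that $F$ be bounded
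and continuous.
\end{remark}

\section{Mild solutions and their regularity}\label{sec:mild}

Following \cite{BGPZ}, let $C^1_\gamma(H)$ be the set of bounded continuous functions
$u\colon[0,T]\times H\to\R$ such that
\[
u(t,\cdot)\in C^1_b(H)\ \text{ for all }t\in\,]0,T],\qquad
\sup_{t\in]0,T]}t^\gamma\|Du(t,\cdot)\|_0<\infty .
\]
The fixed point will be found in the space $\B$ of Borel functions
$f\colon\,]0,T]\times H\to\R$ for which the equivalent norms
\[
\|f\|_{\B,\mu}=\sup_{t,x}\,t^\gamma e^{-\mu t}|f(t,x)|,\quad\mu\ge0,
\]
are finite. It is a Banach space. For $f\in\B$ we write $f_s=f(s,\cdot)$ and define
\begin{equation}\label{uf}
\begin{aligned}
u_f(t,x)&=P_th(x)+\int_0^tP_{t-s}f_s(x)\,ds\\
&=\E\Big[h(e^{tA}x+Y_t)+\int_0^t f_s\big(e^{(t-s)A}x+Y_{t-s}\big)\,ds\Big].
\end{aligned}
\end{equation}
By Lemma \ref{lem:mehler} and Fubini's theorem, $P_{t-s}f_s(x)$ and $u_f(t,x)$ are jointly
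Borel in their variables. Moreover, whenever a jointly Borel function is differentiable in
$x$, its gradient is jointly Borel, because the coordinates of the gradient are limits of
difference quotients. These two observations settle all questions of measurability below.

We need Chebyshev's integral inequality in the following form: if $m\ge0$ is nonincreasing
on $]0,t]$, then
\begin{equation}\label{cheb}
\int_0^tm(t-s)\,s^{-\gamma}ds\le\frac{t^{-\gamma}}{1-\gamma}\int_0^tm(r)\,dr .
\end{equation}
Indeed, $m(t-s)$ and $s^{-\gamma}$ are monotone in $s$ in opposite directions, so
\[
m(t-s)s^{-\gamma}+m(t-r)r^{-\gamma}\le m(t-s)r^{-\gamma}+m(t-r)s^{-\gamma},
\]
and it suffices to integrate over $r,s\in\,]0,t[$.

\begin{lemma}\label{lem:linear}
Let $f\in\B$. Then $u_f$ is bounded, $u_f(t,\cdot)$ is Fr\'echet differentiable for
$t\in\,]0,T]$, and
\begin{equation}\label{Duf}
Du_f(t,x)=DP_th(x)+\int_0^tDP_{t-s}f_s(x)\,ds .
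\end{equation}
With a constant $C$ independent of $t$,
\begin{equation}\label{bounds}
\|Du_f(t,\cdot)\|_0\le Ct^{-\gamma},\qquad[Du_f(t,\cdot)]_{1/\gamma-1}\le Ct^{-1}.
\end{equation}
If in addition every $f_s$ is continuous, then $u_f\in C^1_\gamma(H)$.
\end{lemma}

\begin{proof}
Let $N=\|f\|_{\B,0}$, so that $\|f_s\|_0\le Ns^{-\gamma}$, and let
$M=\|h\|_0+NT^{1-\gamma}/(1-\gamma)$. Clearly $|u_f|\le M$. For nonincreasing $m\ge0$,
inequality \eqref{cheb} gives
\begin{equation}\label{avg}
m(t)\|h\|_0+\int_0^tm(t-s)\,Ns^{-\gamma}ds\le\frac Mt\int_0^tm(r)\,dr .
\end{equation}
We combine this with each of the two estimates in Lemma \ref{lem:taylor}. Fix $t$, put
$\psi=u_f(t,\cdot)$, and call $v(x)$ the right-hand side of \eqref{Duf}. The choice
$m(r)=\kappa r^{-\gamma}$ shows that $v$ is well defined and that
$\|v\|_0\le\kappa Mt^{-\gamma}/(1-\gamma)$. The choice
$m(r)=\omega(\kappa r^{-\gamma}|k|)$ and a change of scale give
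\begin{equation}\label{rem}
|\psi(x+k)-\psi(x)-\langle v(x),k\rangle|
\le\frac Mt\int_0^\infty\omega(\kappa r^{-\gamma}|k|)\,dr=\frac{cM}t\,|k|^{1/\gamma},
\end{equation}
where $c=\int_0^\infty\omega(\kappa r^{-\gamma})\,dr$ is finite because
$\gamma<1<2\gamma$. As $1/\gamma>1$, this proves that $D\psi=v$. Now apply \eqref{rem} to
the three terms on the right of the identity
\[
\langle D\psi(x+k)-D\psi(x),p\rangle=\Rem_{k+p}\psi(x)-\Rem_k\psi(x)-\Rem_p\psi(x+k),
\]
and take the supremum over $|p|=|k|$. The result is
$[D\psi]_{1/\gamma-1}\le(2^{1/\gamma}+2)\,cM/t$, which completes the proof of
\eqref{bounds}.

Suppose finally that every $f_s$ is continuous, and let $(t_j,x_j)\to(t,x)$. Extend the
integrand in the second line of \eqref{uf} by zero to $s\in\,]0,T]$. Since $Y$ has
continuous paths, it converges along this sequence for every $s\ne t$, and it is bounded
by $Ns^{-\gamma}$. The term with $h$ also converges and is bounded. Dominated convergence
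gives $u_f(t_j,x_j)\to u_f(t,x)$.
\end{proof}

\begin{theorem}\label{thm:wp}
Let $\alpha\in(1,2)$ and assume Hypothesis \ref{hyp}. Let $T,R>0$ and $g,h\in C_b(H)$, and
let $F\colon H\to H$ be bounded and Lipschitz. Then \eqref{mild} has exactly one solution
$u$ in $C^1_\gamma(H)$.
\end{theorem}

\begin{proof}
By \eqref{lip} and \eqref{bounds}, the formula $\Psi f(t,x)=\Ham(x,Du_f(t,x))$ defines a
map $\Psi\colon\B\to\B$. For $f,\tilde f\in\B$ and $\mu>0$, we use \eqref{lip},
\eqref{Duf} and Lemma \ref{lem:taylor}, and then \eqref{cheb} with
$m(r)=r^{-\gamma}e^{-\mu r}$, to get
\begin{align*}
t^\gamma e^{-\mu t}|\Psi f(t,x)-\Psi\tilde f(t,x)|
&\le L\kappa\,\|f-\tilde f\|_{\B,\mu}\;t^\gamma
\int_0^t\frac{e^{-\mu(t-s)}}{(t-s)^\gamma}\,s^{-\gamma}ds\\
&\le\frac{L\kappa\,\Gamma(1-\gamma)}{(1-\gamma)\,\mu^{1-\gamma}}\,\|f-\tilde f\|_{\B,\mu}.
\end{align*}
For large $\mu$ the map $\Psi$ is thus a contraction, and it has a unique fixed point $f$.
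Each $f_s=\Ham(\cdot,Du_f(s,\cdot))$ is continuous by \eqref{bounds}. So $u_f$ belongs to
$C^1_\gamma(H)$ by Lemma \ref{lem:linear}, and it solves \eqref{mild}.

Conversely, let $u\in C^1_\gamma(H)$ solve \eqref{mild}. Then
$\tilde f=\Ham(\cdot,Du)$ lies in $\B$ by \eqref{lip}, and \eqref{mild} says that
$u=u_{\tilde f}$. Hence $\Psi\tilde f=\tilde f$, so $\tilde f=f$ and $u=u_f$.
\end{proof}

The regularity of the solution is already contained in \eqref{bounds}. Let
$C^{1,\theta}_b(H)$ denote the set of $\psi\in C^1_b(H)$ with $[D\psi]_\theta<\infty$.

\begin{theorem}\label{thm:holder}
Under the assumptions of Theorem \ref{thm:wp}, let $\theta\in(0,1)$ satisfy
$\gamma+\gamma\theta\le1$. Then $u(t,\cdot)\in C^{1,\theta}_b(H)$ for all $t\in\,]0,T]$,
and \eqref{holder} holds with a constant $\tilde L$ independent of $t$ and $\theta$.
\end{theorem}

\begin{proof}
We have $u=u_f$ with $f\in\B$, and $0<\theta\le1/\gamma-1$. By \eqref{bounds}, for
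$x,y\in H$,
\[
|Du(t,x)-Du(t,y)|
\le\frac{2C}{t^\gamma}\min\Big\{1,\Big(\frac{|x-y|}{t^\gamma}\Big)^{1/\gamma-1}\Big\}
\le\frac{2C}{t^\gamma}\Big(\frac{|x-y|}{t^\gamma}\Big)^{\theta}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bie}
\textsc{Bielecki, A.} (1956). Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles
ordinaires. \emph{Bull. Acad. Polon. Sci. Cl. III}, 4, 261--264.

\bibitem{BogG}
\textsc{Bogachev, V. I.} (1998). \emph{Gaussian measures}. American Mathematical Society.

\bibitem{BogD}
\textsc{Bogachev, V. I.} (2010). \emph{Differentiable measures and the Malliavin
calculus}. American Mathematical Society.

\bibitem{BRS}
\textsc{Bogachev, V. I., R\"ockner, M., \& Schmuland, B.} (1996). Generalized Mehler
semigroups and applications. \emph{Probab. Theory Related Fields}, 105, 193--225.

\bibitem{BF}
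\textsc{Bolli, G., \& Ferrari, G.} (2026). Continuous differentiability of the value
function for infinite-dimensional finite-horizon optimal stopping and related variational
inequalities. arXiv:2607.03318.

\bibitem{Bondi}
\textsc{Bondi, A.} (2022). Smoothing effect and derivative formulas for
Ornstein--Uhlenbeck processes driven by subordinated cylindrical Brownian noises.
\emph{J. Funct. Anal.}, 283(10), 109660.

\bibitem{BGPZ}
\textsc{Bondi, A., Gozzi, F., Priola, E., \& Zabczyk, J.} (2025). Mild solutions of HJB
equations associated with cylindrical stable L\'evy noise in infinite dimensions.
arXiv:2504.05230.

\bibitem{CDP}
\textsc{Cannarsa, P., \& Da Prato, G.} (1991). Second-order Hamilton--Jacobi equations in
infinite dimensions. \emph{SIAM J. Control Optim.}, 29(2), 474--492.

\bibitem{FGS}
\textsc{Fabbri, G., Gozzi, F., \& \'Swi\c{e}ch, A.} (2017). \emph{Stochastic optimal
control in infinite dimension}. Springer.

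\bibitem{Gozzi}
\textsc{Gozzi, F.} (1995). Regularity of solutions of a second order Hamilton--Jacobi
equation and application to a control problem. \emph{Comm. Partial Differential
Equations}, 20(5--6), 775--826.

\bibitem{JLR}
\textsc{Jakobsen, E. R., Lien, R. \O., \& Rutkowski, A.} (2025). A Schauder regularity
theory for nonlocal and mixed local-nonlocal viscous Hamilton--Jacobi equations.
arXiv:2512.07999.

\bibitem{LR}
\textsc{Lunardi, A., \& R\"ockner, M.} (2019). Schauder theorems for a class of
(pseudo-)differential operators on finite and infinite dimensional state spaces.
arXiv:1907.06237.

\bibitem{PZ}
\textsc{Priola, E., \& Zabczyk, J.} (2011). Structural properties of semilinear SPDEs
driven by cylindrical stable processes. \emph{Probab. Theory Related Fields}, 149,
97--137.

\bibitem{Sato}
\textsc{Sato, K.-I.} (1999). \emph{L\'evy processes and infinitely divisible
distributions}. Cambridge University Press.

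\bibitem{SXX}
\textsc{Sun, X., Xie, L., \& Xie, Y.} (2017). Pathwise uniqueness for a class of SPDEs
driven by cylindrical $\alpha$-stable processes. arXiv:1703.00664.

\bibitem{WZ}
\textsc{Wang, L., \& Zhang, X.} (2013). Harnack inequalities for SDEs driven by
cylindrical $\alpha$-stable processes. arXiv:1310.3927.

\bibitem{Zhang}
\textsc{Zhang, X.} (2012). Derivative formula and gradient estimate for SDEs driven by
$\alpha$-stable processes. arXiv:1204.2630.

\end{thebibliography}

\end{document}
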